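\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\n}{\mathbf n}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Sequential Maximum Principle at Almost Every Exit Level for the Stochastic Navier-Stokes Equations with L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control problem of Benner and Trautwein for the stochastic Navier-Stokes equations, in which the running cost is paid until a Sobolev norm of the velocity exceeds a level $m$. An example shows that their projection formula for the optimal control fails in general, because it omits the variation of the exit time. We prove a corrected maximum principle for almost every $m$. Each optimal control is a strong limit of controls given by the projection formula, with adjoint states whose terminal values are normal to the exit sphere. The mass of the terminal multipliers tends to the derivative of the optimal value in $m$. The result covers square integrable L\'evy noise whose coefficient has a bounded Lipschitz derivative, dimensions two to five, the enstrophy cost and all closed convex control sets. No nondegeneracy or transversality is assumed. Under a moment condition of order $k$, and at the same levels, $\varepsilon$-optimal controls satisfy the variational inequality up to an error of order $\varepsilon^{1/2-1/k}$. A limiting adjoint state is obtained for additive noise with pointwise constraints, and for unconstrained controls with a surjective control operator. In general, neither the limit nor the exceptional levels can be avoided.
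\end{abstract}

\section{Introduction}

This paper concerns necessary optimality conditions for viscous flows driven by a control and by a random force which may have jumps. In three dimensions, a unique solution is in general available only up to a stopping time. Benner and Trautwein \cite{BT19} therefore proposed to charge the running cost until the first time $\tau_m^u$ at which the velocity leaves a ball of radius $m$. This time depends on the control $u$.

In \cite{BT}, they state that the optimal control is the projection of an adjoint state which vanishes at $\tau_m^u$. Their argument is restricted to linear Wiener noise, since it uses martingale representation. Its conditions on the exponents exclude the enstrophy cost and dimensions above three. Moreover, it relies on \cite[Lemmas 8 and 9]{BT}, which assert that a small change of the control leaves the exit time unchanged with high probability. Example \ref{ex1} below shows that these lemmas and the projection formula \cite[Theorem 10]{BT} are false in general. We refer throughout to the arXiv version of October 2018.

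For planar flows on a fixed time interval, optimality systems are known under restrictions on the noise; see \cite{PNU} and its references. For horizons that depend on the control, the closest work we know is by Cesari and Zheng \cite{CZ}. They treat the time at which a noiseless scalar inventory reaches zero, and they assume that certain limits describing the variation of this time exist. They also show that the usual maximum principle can fail, and they point out that the variation is omitted in \cite{CD}. Carmona, Tangpi and Zhang \cite{CTZ} obtain a maximum principle for diffusions killed at a boundary. They avoid differentiating the exit time by a change of measure, for which they assume an invertible diffusion matrix. In our problem the noise may be degenerate, the flow may touch the sphere or jump across it, and the cost may be discontinuous in the control.

We do not differentiate the exit time either. Instead, we perturb the control and the level together, so that the perturbed flow exits no later than the optimal one. The price of changing the level is measured by the value $V(m)$, which is monotone and hence differentiable almost everywhere. This use of monotonicity goes back to Clarke's theorem on calmness of almost all constraint levels \cite[Section 6.4]{Cl}; see also \cite{St}. Multiplier rules in sequential form are known from convex analysis \cite{Th}, and quadratic penalties for almost sure constraints are studied in \cite{GH}. We construct the adjoint state by the transposition method of L\"u and Zhang \cite{LZ}. Error estimates for near-optimal controls on a fixed horizon are due to Zhou \cite{Zh}.

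Our main result is Theorem \ref{main}. At every level where $V$ is differentiable, every optimal control satisfies
\[
 u=\lim_{j\to\infty}P_U(-F^*p[\mu_j]),\qquad \mu_j\ge0,\qquad \E\mu_j\to V'(m).
\]
Here $p[\mu]$ is the adjoint state along the optimal flow whose terminal value is $-\mu$ times the outer normal. The multipliers concentrate on paths that exit with small overshoot, and they have an explicit lower bound which serves as a transversality condition. The theorem holds for the full parameter range of the state equation in \cite{BT}, and for square integrable L\'evy noise whose coefficient has a bounded Lipschitz derivative. We do not prove that optimal controls exist. Theorem \ref{rate} is a quantitative version for near-optimal controls, which always exist. Theorems \ref{additive} and \ref{onto} pass to the limit in the adjoint states, for additive noise with pointwise constraints and for unconstrained controls with surjective $F$, respectively.

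Section 2 fixes the notation, and Section 3 treats the state equation. Section 4 introduces the control problem and compares different levels. The adjoint equation is solved in Section 5. The optimality conditions are proved in Section 6, and their limits are studied in Section 7. Section 8 contains the counterexamples.

\section{Preliminaries}

\subsection{Functional Background}

Let $\mathcal D\subset\R^n$ be a bounded domain with smooth boundary. Let $H$ be the space of square integrable solenoidal fields with zero normal trace, and let $\Pi$ be the orthogonal projection onto $H$. We write $A=-\Pi\Delta$ for the Stokes operator with no-slip condition, and $B(y,z)=\Pi(y\cdot\nabla)z$. Let $(e_i)$ be an orthonormal eigenbasis of $A$, and let $\Pi_N$ project onto the span of $e_1,\dots,e_N$. For $r\in\R$, the space $H_r$ is the completion of $\operatorname{span}\{e_i\}$ in the norm $\|y\|_r=\|A^ry\|_H$. The pairing of $H_{-r}$ with $H_r$ is $\la\cdot,\cdot\ra$. The semigroup $e^{-tA}$ is contractive on each $H_r$, and $\|e^{-tA}y\|_{r+a}\le Ct^{-a}\|y\|_r$ for $a\ge0$.

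We fix $\alpha\in(0,1)$, $\delta\in[0,1)$ and $\beta,\gamma\in[0,\alpha]$ with
\begin{equation}\label{par}
 \tfrac12<\alpha+\delta<1,\qquad \delta+2\alpha\ge\tfrac n4+\tfrac12,\qquad \alpha-\beta<\tfrac12 .
\end{equation}
By \cite[Lemma 2.2]{GM}, we then have $\|B(y,z)\|_{-\delta}\le C\|y\|_\alpha\|z\|_\alpha$. For example, $\alpha=7/8$, $\delta=0$, $\beta=\gamma=1/2$ is allowed for $2\le n\le5$. The further conditions $\alpha,\delta<1/2$ and $\gamma+\delta<1/2$ of \cite{BT} are not imposed.

\subsection{The Noise and the Stochastic Integral}

Let $(\Omega,\F,(\F_t)_{t\le T},\PP)$ satisfy the usual conditions. It carries an $(\F_t)$-Wiener process $W$ in $H$ with covariance $Q$, and a compensated $(\F_t)$-Poisson random measure $\widetilde N$ with intensity $dt\,\nu(dx)$. Here $\nu$ is a $\sigma$-finite measure on a Polish space. The filtration may be larger than that of the noise. We equip $\Omega_T=\Omega\times[0,T]$ with the predictable $\sigma$-field and the measure $\PP\otimes dt$. For $k\ge2$, put
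\[
 \G_k=\mathcal L_{HS}(Q^{1/2}H;H_\alpha)\times(L^2\cap L^k)(\nu;H_\alpha),\qquad
 \int g\,dL=\int g_0\,dW+\iint g_1\,d\widetilde N\quad\text{for }g=(g_0,g_1).
\]
Write $|x|_\infty=\sup_{t\le T}\|x(t)\|_\alpha$. For $g\in L^k(\Omega_T;\G_k)$, the convolution $I(t)=\int_0^te^{-(t-s)A}g\,dL$ has a c\`adl\`ag version, and
\begin{equation}\label{max}
 \E|I|_\infty^k\le C\,\E\int_0^T\|g\|_{\G_k}^k\,dt .
\end{equation}
If $g_1=0$, then $I$ is continuous and the right side can be replaced by $C\E(\int_0^T\|g\|_{\G_2}^2dt)^{k/2}$; see \cite{HS,MPR}. Since $I$ jumps only at atoms of the Poisson measure, it is quasi-left-continuous. The same is true of all mild solutions below.

\section{The Stochastic Navier-Stokes Equations}

Let $\K$ be a separable Hilbert space and $F\in\mathcal L(\K,H_\beta)$. Controls belong to $\U=L^2(\Omega_T;\K)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We also write $\|v\|_{(k)}^k=\E(\int_0^T\|v\|_\K^2dt)^{k/2}$. The state equation is
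\begin{equation}\label{nse}
 dy=[-Ay-B(y,y)+Fu]\,dt+G(y_-)\,dL,\qquad y(0)=\xi\in L^2(\Omega,\F_0;H_\alpha).
\end{equation}
Throughout, we assume that for some fixed $k\ge2$
\begin{equation}\label{G}
 G\colon H_\alpha\to\G_k\ \text{ has a bounded and Lipschitz continuous Fr\'echet derivative.}
\end{equation}
Then \eqref{G} also holds with $k=2$, which suffices for Theorem \ref{main}. By the L\'evy-It\^o decomposition, this includes bounded linear coefficients driven by a square integrable L\'evy martingale. If $\nu=0$, then \eqref{G} does not depend on $k$.

\begin{lemma}\label{lip}
Let $k\ge2$. Let $b(\omega,t,\cdot)\colon H_\alpha\to H_{-\delta}$ and $c(\omega,t,\cdot)\colon H_\alpha\to\G_k$ be predictable, uniformly Lipschitz, and zero at the origin. For predictable $f_1,f_2,g$ and $\F_0$-measurable $x_0$, the equation
\[
 dx=[-Ax+b(x)+f_1+f_2]\,dt+[c(x_-)+g]\,dL,\qquad x(0)=x_0,
\]
has a unique adapted c\`adl\`ag mild solution, and
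\[
 \E|x|_\infty^k\le C\,\E\Big[\|x_0\|_\alpha^k+\|f_1\|_{L^\infty(0,T;H_{-\delta})}^k+\|f_2\|_{L^2(0,T;H_\beta)}^k+\|g\|_{L^k(0,T;\G_k)}^k\Big],
\]
provided the right side is finite. Solutions whose data agree up to a stopping time agree up to that time.
\end{lemma}

\begin{proof}
On an interval of length $h$, the convolutions of $f_1$ and $f_2$ with the semigroup are bounded in $H_\alpha$ by
\begin{equation}\label{conv}
 Ch^{1-\alpha-\delta}\|f_1\|_{L^\infty H_{-\delta}}\qquad\text{and}\qquad Ch^{1/2-\alpha+\beta}\|f_2\|_{L^2H_\beta}.
\end{equation}
By this and \eqref{max}, the map defining mild solutions has Lipschitz constant $C(h^{1-\alpha-\delta}+h^{1/k})$ in the norm $(\E|x|_\infty^k)^{1/k}$. We apply the contraction principle on finitely many short intervals. The same estimate, applied to the difference of two solutions cut off after the stopping time, gives the last claim.
\end{proof}

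Fix an arbitrary $m_0>0$. All levels below lie in $(0,m_0)$, and constants may depend on $m_0$. Choose $\vartheta\in C_c^\infty(\R)$ equal to one near $[0,m_0^2]$, and set $\widetilde B(y)=\vartheta(\|y\|_\alpha^2)B(y,y)$. This map has a bounded Lipschitz derivative from $H_\alpha$ to $H_{-\delta}$. By Lemma \ref{lip}, equation \eqref{nse} with $\widetilde B$ in place of $B$ has a unique solution $y^u$ on $[0,T]$. Up to
\[
 \tau_m^u=\inf\{t\ge0:\|y^u(t)\|_\alpha>m\}\wedge T,
\]
it is the local mild solution of \eqref{nse} and does not depend on $m_0$.

\section{The Control Problem}

Let $U\subset\U$ be nonempty, closed and convex, and let $P_U$ be the projection onto $U$. For $y_d\in L^2(0,T;H_\gamma)$ and a stopping time $\sigma\le T$, put
\[
 \ell(t,y)=\tfrac12\|y-y_d(t)\|_\gamma^2,\qquad J(u,\sigma)=\E\int_0^\sigma\ell(t,y^u)\,dt+\tfrac12\|u\|^2 .
\]
The cost functional of \cite{BT} and its value are
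\[
 J_m(u)=J(u,\tau_m^u),\qquad V(m)=\inf_{u\in U}J_m(u).
\]
The enstrophy corresponds to $\gamma=1/2$ and $y_d=0$. Since $\ell\ge0$, the function $V$ is nondecreasing, so it is differentiable at almost every level. The running cost before exit is at most $C_0=\int_0^T\sup_{\|y\|_\alpha\le m_0}\ell(t,y)\,dt$.

\begin{definition}
A pair $(u,\tau)$ is \emph{admissible at level $m$} if $u\in U$, $\tau\le\tau_m^u$ is a stopping time, and $\|y^u(\tau)\|_\alpha\ge m$ on $\{\tau<T\}$. It is \emph{$\varepsilon$-optimal} if in addition $J(u,\tau)\le V(m)+\varepsilon$, and \emph{optimal} if this holds with $\varepsilon=0$.
\end{definition}

If $u$ minimizes $J_m$, then $(u,\tau_m^u)$ is an optimal pair. The definition also covers minimizers of the problem stopped when the norm first reaches $m$.

From now on, $(u,\tau)$ is an admissible pair at level $m$. We abbreviate $y=y^u$, $\tau_r=\tau_r^u$, $\ell=\ell(t,y)$ and $\ell_y=A^{2\gamma}(y-y_d)$. Note that $\|\ell_y\|_{-\gamma}^2=2\ell$, and that $\tau_r\le\tau$ for $r<m$. The outer normal is $\n(t)=A^{2\alpha}y(t)/\|y(t)\|_\alpha\in H_{-\alpha}$, with $\n(t)=0$ if $t=T$ or $y(t)=0$. By convexity,
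\begin{equation}\label{convex}
 \|y(t)+z\|_\alpha\ge\|y(t)\|_\alpha+\la\n(t),z\ra\qquad(t<T,\ z\in H_\alpha).
\end{equation}

\subsection{The Linearized Equation}

Let $z[f,g]$ be the mild solution of
\[
 dz=[-Az-\widetilde B'(y)z+f]\,dt+[G'(y_-)z_-+g]\,dL,\qquad z(0)=0 .
\]
Before $\tau$, we have $\widetilde B'(y)z=B(y,z)+B(z,y)$. For $v\in\U$, set $z^v=z[Fv,0]$ and $R^v=y^{u+v}-y-z^v$. We need a tail estimate for this remainder.

\begin{lemma}\label{rem}
For $v\in\U$ and $s,\eta>0$,
\[
 \E|z^v|_\infty^2+\E|R^v|_\infty^2\le C\|v\|^2,\qquad
 \PP(|z^v|_\infty^2\ge s)+\PP(|R^v|_\infty>s)\le Cs^{-k/2}\|v\|_{(k)}^k,
\]
and $\PP(|R^{\theta v}|_\infty>\eta\theta)=o(\theta)$ as $\theta\downarrow0$.
\end{lemma}

\begin{proof}
Write $z=z^v$, and take left limits in all coefficients. The process $R^v$ solves the equation of Lemma \ref{lip} with $x_0=0$, $f_2=0$ and
\begin{align*}
 b(x)&=\widetilde B(y+z)-\widetilde B(y+z+x),& f_1&=\widetilde B(y)+\widetilde B'(y)z-\widetilde B(y+z),\\
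 c(x)&=G(y+z+x)-G(y+z),& g&=G(y+z)-G(y)-G'(y)z .
\end{align*}
Here $\|f_1\|_{-\delta}+\|g\|_{\G_k}\le C\min\{\|z_-\|_\alpha,\|z_-\|_\alpha^2\}$. Lemma \ref{lip} with exponent two gives the first bound.

Next, set $f_1$ and $g$ to zero after the first time at which $\|z\|_\alpha^2>s$. The resulting solution $\widehat R$ equals $R^v$ on $\{|z|_\infty^2\le s\}$, and $\E|\widehat R|_\infty^k\le C\E\min\{s,|z|_\infty^2\}^k$. Markov's inequality yields
\[
 \PP(|R^v|_\infty>s)\le C\,\E\min\{1,|z|_\infty^2/s\}^k .
\]
The second bound follows from $\min\{1,x\}^k\le x^{k/2}$ and $\E|z|_\infty^k\le C\|v\|_{(k)}^k$. Finally, $\theta^{-1}\min\{1,\theta|z|_\infty^2/\eta\}^k$ tends to zero and is dominated by $|z|_\infty^2/\eta$. This proves the last claim.
\end{proof}

\subsection{Comparison of Different Levels}

For a stopping time $\sigma\le\tau$, define
\[
 D_\sigma(v)=\E\int_0^\sigma\la\ell_y,z^v\ra\,dt+(u,v),\qquad D=D_\tau .
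\]
The next inequality takes the place of a derivative of $J_m$.

\begin{lemma}\label{comp}
Let $\sigma\le\tau$ be a stopping time, $v\in U-u$, $r\in(0,m_0)$ and $s>0$. Then
\begin{align*}
 V(r)\le{}&J(u,\sigma)+D_\sigma(v)+C_0\,\PP\big(\sigma<T,\ \|y(\sigma)+z^v(\sigma)\|_\alpha\le r+s\big)\\
 &+C\big(s+\|v\|^2+\PP(|R^v|_\infty>s)\big),
\end{align*}
where $C$ does not depend on $u,\tau,\sigma,v,r,s$.
\end{lemma}

\begin{proof}
Outside the two events in the statement, either $\sigma=T$ or $\|y^{u+v}(\sigma)\|_\alpha>r$. In both cases $\tau_r^{u+v}\le\sigma$. On the two events, the running cost up to $\tau_r^{u+v}$ is at most $C_0$. Hence $J_r(u+v)$ exceeds $J(u+v,\sigma)$ by at most $C_0$ times the sum of their probabilities. Since $\ell$ is quadratic and $\int_0^\sigma\|\ell_y\|_{-\gamma}^2dt\le2C_0$, Lemma \ref{rem} gives
\[
 J(u+v,\sigma)\le J(u,\sigma)+D_\sigma(v)+C\E|R^v|_\infty+C\|v\|^2 .
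\]
It remains to use $\E|R^v|_\infty\le s+\E|R^v|_\infty^2+\PP(|R^v|_\infty>s)$.
\end{proof}

\section{The Adjoint Equation}

For $\mu\in L^2(\Omega,\F_\tau)$, we consider
\begin{align}
 -dp&=[-Ap-\widetilde B'(y)^*p+G'(y_-)^*q+\ell_y]\,dt-q\,dL-dM^\perp,\label{adj}\\
 p(\tau)&=-\mu\,\n(\tau),\label{term}
\end{align}
where $M^\perp$ is a martingale orthogonal to the noise. We read \eqref{adj} in coordinates. For $e\in\operatorname{span}\{e_i\}$, put
\[
 h_e=\la\ell_y,e\ra-\la p,Ae+\widetilde B'(y)e\ra+\la q,G'(y_-)e\ra .
\]

\begin{definition}
A predictable pair $(p,q)$ with values in $H_\delta\times\G_2^*$ \emph{solves \eqref{adj} on $[0,\sigma]$} if it is integrable there and, for each $e$, there is a c\`adl\`ag martingale $M_e$ such that
\begin{equation}\label{weak}
 \la p(t),e\ra=M_e(t)-\int_0^th_e\,ds\quad\text{a.e. on }[0,\sigma],\qquad
 \E[\chi(\sigma)M_e(\sigma)]=\E\int_0^\sigma\la q,ce\ra\,dt .
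\end{equation}
The second identity is required for all bounded real stochastic integrals $\chi=\int c\,dL$ with bounded integrand. Values of $p$ at stopping times refer to the version given by the first identity.
\end{definition}

\begin{proposition}\label{dual}
There is a unique pair $(p,q)=(p[\mu],q[\mu])\in L^2(\Omega_T;H_{-\beta}\times\G_2^*)$, vanishing after $\tau$, such that
\begin{equation}\label{duality}
 \E\int_0^\tau\big(\la p,f\ra+\la q,g\ra\big)dt=\E\int_0^\tau\la\ell_y,z\ra\,dt-\E[\mu\la\n(\tau),z(\tau)\ra],\qquad z=z[f,g],
\end{equation}
for all $(f,g)\in L^2(\Omega_T;H_\beta\times\G_2)$. It satisfies
\begin{equation}\label{L1}
 \E\int_0^\tau\|p\|_\delta\,dt\le C\big(1+\|\mu\|_{L^{k/(k-1)}}\big).
\end{equation}
Identity \eqref{duality} remains true if a bounded $H_{-\delta}$-valued process is added to $f$. The pair solves \eqref{adj} on $[0,\tau]$ and satisfies \eqref{term}.
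\end{proposition}

\begin{proof}
By Lemma \ref{lip}, the right side of \eqref{duality} is a bounded linear functional of $(f,g)\one_{[0,\tau]}$. The Riesz theorem gives $(p,q)$. Take $g=0$ and $f=A^{2\delta}\Pi_Np/\|\Pi_Np\|_\delta$, with $0/0=0$. Then $\|f\|_{-\delta}\le1$ and $\E|z|_\infty^k\le C$, so H\"older's inequality and $N\to\infty$ give \eqref{L1}.

If $f$ is bounded in $H_{-\delta}$, then $\Pi_Nf\to f$ uniformly in $H_{-\delta'}$ for $\delta<\delta'<1-\alpha$. Lemma \ref{lip} also holds with $\delta'$ in place of $\delta$. Together with \eqref{L1}, this extends \eqref{duality}.

Let $\chi=\int a\,dt+\int c\,dL$ be a bounded real process with bounded predictable $a$ and $c$. Then $\chi e=z[f,g]$ for $f=ae+\chi(Ae+\widetilde B'(y)e)$ and $g=ce-\chi_-G'(y_-)e$. Hence
\[
 \E\int_0^\tau\big(a\la p,e\ra+\la q,ce\ra\big)dt=\E\Big[\int_0^\tau\chi h_e\,dt-\mu\chi(\tau)\la\n(\tau),e\ra\Big].
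\]
Define $M_e(t)=\E[\int_0^\tau h_e\,ds-\mu\la\n(\tau),e\ra\mid\F_t]$. The case $c=0$ and Fubini's theorem give the first identity in \eqref{weak}. The case $a=0$ gives the second. The value of $M_e(\tau)$ gives \eqref{term}.
\end{proof}

Let $F^*\colon H_{-\beta}\to\K$ be the adjoint of $F$, and set $\zeta^v=\la\n(\tau),z^v(\tau)\ra$. By \eqref{duality},
\begin{equation}\label{grad}
 (u+F^*p[\mu],v)=D(v)-\E[\mu\zeta^v]\qquad(v\in\U).
\end{equation}

\begin{remark}
In the setting of \cite{BT}, where $\K=H_\beta$, the duality relation \cite[Theorem 9]{BT} shows that $F^*p[0]$ is the process denoted there by $F^*A^{-2\beta}z_m^*$. The variational inequality behind \cite[Theorem 10]{BT} is therefore equivalent to
\begin{equation}\label{old}
 u=P_U(-F^*p[0]).
\end{equation}
For $U=-U$, this is exactly the formula stated in that theorem.
\end{remark}

\section{The Maximum Principle}

\subsection{Optimal Controls}

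For $h\ge0$, let $S_h=\{\tau<T,\ \|y(\tau)\|_\alpha\le m+h\}$ be the event of an exit with overshoot at most $h$. We first record a case in which no correction of \eqref{old} is needed. It includes the case $\tau=T$.

\begin{proposition}
Let $(u,\tau)$ be optimal at any level $m$. If $\PP(S_h)=0$ for some $h>0$, then \eqref{old} holds.
\end{proposition}

\begin{proof}
Let $v\in U-u$ and $\eta>0$. Apply Lemma \ref{comp} to $\theta v$ with $\sigma=\tau$, $r=m$ and $s=\eta\theta$. The first event in that lemma forces $\theta(|z^v|_\infty+\eta)\ge h$, so its probability is $O(\theta^2)$. Lemma \ref{rem} gives $0\le\theta D(v)+C\eta\theta+o(\theta)$. Thus $D(v)\ge0$, and \eqref{grad} applies.
\end{proof}

In general, the multiplier is related to the slope of the remaining running cost at the sphere. Let $Y(t)=\E[\int_{t\wedge\tau}^\tau\ell\,ds\mid\F_t]$, in its c\`adl\`ag version, and define
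\[
 \Omega_c=S_0\cap\Big\{\lim_{r\uparrow m}\tau_r=\tau\Big\},\qquad
 \kappa=\one_{\Omega_c}\liminf_{s\downarrow0}\frac{Y(\tau_{m-s})}{s}\ \ge0 .
\]
Since $r\mapsto Y(\tau_r)$ is right-continuous, $\kappa$ is $\F_\tau$-measurable.

\begin{lemma}\label{primal}
Let $V$ be differentiable at $m$, let $(u,\tau)$ be optimal, and let $h>0$. If $v\in U-u$ and $a\in\R$ satisfy $\zeta^v+a\ge0$ a.s. on $S_h$, then
\[
 D(v)+aV'(m)\ge\E[\kappa(\zeta^v+a)] .
\]
\end{lemma}

\begin{proof}
Write $z=z^v$ and $\zeta(t)=\la\n(t),z(t)\ra$. Fix numbers $b_1>\dots>b_N>0$. For small $\theta>0$, put $\sigma_i=\tau_{m-\theta b_i}$, so that $\sigma_1\le\dots\le\sigma_N\le\tau$. Call the index $i$ successful if $\sigma_i<T$ and $\zeta(\sigma_i)+a\ge b_i$. Let $\sigma=\sigma_i$ for the first successful index, and let $\sigma=\tau$ if there is none. Then $\sigma$ is a stopping time.

If some index is successful, then \eqref{convex} and $\|y(\sigma_i)\|_\alpha\ge m-\theta b_i$ give
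\begin{equation}\label{out}
 \|y(\sigma)+\theta z(\sigma)\|_\alpha\ge m-\theta a .
\end{equation}
If none is, then \eqref{out} holds on $S_h$ by assumption. On the rest of $\{\sigma<T\}$, it can fail only if $\theta(|z|_\infty+|a|)\ge h$. This event has probability $O(\theta^2)$.

Fix $\eta>0$, and apply Lemma \ref{comp} to $\theta v$ with $s=\eta\theta$ and $r=m-\theta(a+2\eta)$. Since $J(u,\sigma)\le V(m)-\E Y(\sigma)$, Lemma \ref{rem} yields
\[
 \E Y(\sigma)\le V(m)-V(m-\theta(a+2\eta))+\theta D_\sigma(v)+C\eta\theta+o(\theta).
\]
Moreover,
\[
 \E\int_\sigma^\tau\ell\,dt\le J(u,\tau)-J_{m-\theta b_1}(u)\le V(m)-V(m-\theta b_1)\to0 .
\]
Hence $D_\sigma(v)\to D(v)$ by the Cauchy-Schwarz inequality. As $\sigma$ does not depend on $\eta$, we obtain
\begin{equation}\label{limsup}
 \limsup_{\theta\downarrow0}\theta^{-1}\E Y(\sigma)\le D(v)+aV'(m).
\end{equation}

On $\Omega_c$, we have $\sigma_i\uparrow\tau$ as $\theta\downarrow0$, and quasi-left-continuity gives $\zeta(\sigma_i)\to\zeta^v$ a.s. Suppose that $b_i<\zeta^v+a$. Then $i$ is successful for small $\theta$, so $\sigma=\sigma_l$ for some $l\le i$. Since $b_l\ge b_i$, it follows that $\liminf\theta^{-1}Y(\sigma)\ge b_i\kappa$. By Fatou's lemma, the right side of \eqref{limsup} is at least
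\[
 \E\big[\kappa\max\{b_i:b_i<\zeta^v+a\}\big],\qquad\max\emptyset=0 .
\]
Let the finite sets $\{b_i\}$ increase to the positive rationals, and use monotone convergence.
\end{proof}

\begin{theorem}\label{main}
Assume \eqref{par} and \eqref{G} with $k=2$. Let $V$ be differentiable at $m$, which is the case for almost every $m$. Let $(u,\tau)$ be an optimal pair at level $m$. Then $\E\kappa\le V'(m)$, and there are $\mu_j\in L^2(\Omega,\F_\tau)$ such that
\begin{itemize}
 \item[(i)] $P_U(-F^*p[\mu_j])\to u$ strongly in $\U$;
 \item[(ii)] $\mu_j=0$ outside $S_{1/j}$;
 \item[(iii)] $\mu_j\ge\kappa\wedge j\ge0$ and $\E\mu_j\to V'(m)$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{primal} with $v=0$ and $a=1$ gives $\E\kappa\le V'(m)$. Fix $j$, and define bounded linear maps on $\U\times\R$ by
\[
 X(v,a)=\one_{S_{1/j}}(\zeta^v+a)\in L^2(\Omega,\F_\tau),\qquad
 \Lambda(v,a)=D(v)+aV'(m)-\E[(\kappa\wedge j)X(v,a)] .
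\]
By Lemma \ref{primal}, we have $\Lambda\ge0$ at all points of $(U-u)\times\R$ where $X\ge0$.

For $l\in\mathbb N$, let $(v_l,a_l)$ minimize the strongly convex functional
\[
 \Lambda(v,a)+\tfrac12\|v\|^2+\tfrac12a^2+\tfrac l2\,\E[(X(v,a)^-)^2]
\]
over $(U-u)\times\R$. Comparison with $(0,0)$ shows that the minimum is at most zero. Thus $(v_l,a_l)$ is bounded, and $X(v_l,a_l)^-\to0$ in $L^2$. Every weak cluster point therefore lies in $(U-u)\times\R$ and satisfies $X\ge0$. Hence $\liminf\Lambda(v_l,a_l)\ge0$. Since $\|v_l\|^2+a_l^2\le-2\Lambda(v_l,a_l)$, we conclude that $(v_l,a_l)\to0$ strongly.

Put $\mu=\kappa\wedge j+lX(v_l,a_l)^-$, which vanishes outside $S_{1/j}$. By \eqref{grad}, the first order conditions at $(v_l,a_l)$ read
\[
 \E\mu=V'(m)+a_l,\qquad (u+v_l+F^*p[\mu],\,v-v_l)\ge0\quad\text{for all }v\in U-u .
\]
The inequality says that $u+v_l=P_U(-F^*p[\mu])$. Choose $l$ with $\|v_l\|+|a_l|\le1/j$, and set $\mu_j=\mu$.
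\end{proof}

\begin{remark}
Property (iii) implies
\begin{equation}\label{defect}
 \limsup_{j\to\infty}\E|\mu_j-\kappa|\le V'(m)-\E\kappa .
\end{equation}
Thus the multipliers converge to $\kappa$ in $L^1$ when $\E\kappa=V'(m)$. Their mass can also be estimated from the optimal flow alone. Indeed, $V(r)\le J_r(u)$ for all $r$, and $J(u,\tau)=V(m)$ by continuity of $V$ at $m$. Therefore
\[
 \limsup_{s\downarrow0}\frac1s\,\E\int_{\tau_{m-s}}^\tau\ell\,dt\le V'(m)\le\liminf_{s\downarrow0}\frac1s\,\E\int_\tau^{\tau_{m+s}}\ell\,dt .
\]
Suppose that $y$ is deterministic, that $\|y\|_\alpha$ first reaches $m$ at $\tau\in(0,T)$ with derivative $c>0$, and that $\ell$ is continuous there. Then $\kappa=V'(m)=\ell(\tau,y(\tau))/c$, which is the classical transversality condition.
\end{remark}

\subsection{Near-Optimal Controls}

Theorem \ref{main} gives no bound on the adjoint states. The next result provides one, together with a rate, and it does not require a minimizer.

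\begin{theorem}\label{rate}
Assume \eqref{par} and \eqref{G}. Let $(u,\tau)$ be admissible at any level $m$, let $0<s<m/3$, and suppose that $\eta=J(u,\tau)-V(m-3s)+s\le1$. Then there is an $\F_\tau$-measurable $\mu$ with $0\le\mu\le C_0s^{-1}\one_{S_{\sqrt s}}$ and $\E\mu\le C\eta/s$ such that
\begin{equation}\label{est}
 (u+F^*p[\mu],w-u)\ge-C\eta^{1-1/k}s^{-1/2}\big(1+\|w-u\|_{(k)}\big)\qquad(w\in U).
\end{equation}
In particular, let $V$ be differentiable at $m$, and let $\varepsilon>0$ be small. Then every $\varepsilon$-optimal pair has such a multiplier with $s=\varepsilon$, and
\begin{gather*}
 (u+F^*p[\mu],w-u)\ge-C_m\,\varepsilon^{1/2-1/k}\big(1+\|w-u\|_{(k)}\big)\qquad(w\in U),\\
 \E\mu\le C_m,\qquad \E\int_0^\tau\|p[\mu]\|_\delta\,dt\le C_m\,\varepsilon^{-1/k}.
\end{gather*}
The constants do not depend on the pair, on $s$, or on $\varepsilon$.
\end{theorem}

\begin{proof}
Note that $\eta\ge s$, since $\tau_{m-3s}\le\tau$. Let $\mathcal V=\{v\in U-u:\|v\|_{(k)}<\infty\}$. Let $\mathcal M$ be the set of $\F_\tau$-measurable $\mu$ with $0\le\mu\le C_0s^{-1}\one_{S_{\sqrt s}}$. It is convex and weakly compact in $L^2$.

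Apply Lemma \ref{comp} with $\sigma=\tau$ and $r=m-3s$. On $S_{\sqrt s}$, the first event in that lemma implies $\zeta^v\le-2s$ by \eqref{convex}. Outside $S_{\sqrt s}$, it implies $|z^v|_\infty^2\ge s$. Furthermore,
\[
 C_0\,\PP(S_{\sqrt s}\cap\{\zeta^v\le-2s\})\le\frac{C_0}s\,\E[\one_{S_{\sqrt s}}(\zeta^v+s)^-]=\max_{\mu\in\mathcal M}\E[-\mu(\zeta^v+s)] .
\]
With Lemma \ref{rem}, we obtain $\max_{\mu\in\mathcal M}\Psi(v,\mu)\ge0$ for every $v\in\mathcal V$, where
\[
 \Psi(v,\mu)=D(v)-\E[\mu(\zeta^v+s)]+C\big(\eta+\|v\|^2+s^{-k/2}\|v\|_{(k)}^k\big).
\]
This function is convex in $v$, and affine and weakly continuous in $\mu$ on a compact convex set. Fan's minimax theorem \cite{Fa} gives $\max_\mu\inf_v\Psi=\inf_v\max_\mu\Psi$. So one $\mu\in\mathcal M$ satisfies $\Psi(v,\mu)\ge0$ for all $v\in\mathcal V$.

The choice $v=0$ gives $s\E\mu\le C\eta$. For $w-u\in\mathcal V$, take $v=\theta(w-u)$ with $\theta=s^{1/2}\eta^{1/k}/(1+\|w-u\|_{(k)})\le1$. The last bracket in $\Psi$ is then at most $3\eta$. Dividing by $\theta$ and using \eqref{grad} proves \eqref{est}.

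If $V$ is differentiable at $m$, the pair is $\varepsilon$-optimal and $s=\varepsilon$, then $\eta\le C_m\varepsilon$. The bound on $p[\mu]$ follows from \eqref{L1} and $\|\mu\|_{L^{k/(k-1)}}\le\|\mu\|_{L^\infty}^{1/k}\|\mu\|_{L^1}^{1-1/k}$.
\end{proof}

\begin{remark}
For Wiener noise, $k$ is arbitrary, so every exponent below $1/2$ is attained. No exponent above $1/2$ is possible. To see this, take $F=0$, $U=\U$ and a deterministic $u$ with $\|u\|^2=2\varepsilon$. Then $u$ is $\varepsilon$-optimal, and $w=u-u/\|u\|$ gives $(u+F^*p[\mu],w-u)=-\sqrt{2\varepsilon}$ for every $\mu$.
\end{remark}

\section{Formulas for the Optimal Controls}

In this section, $V$ is differentiable at $m$, the pair $(u,\tau)$ is optimal, and $(p_j,q_j)=(p[\mu_j],q[\mu_j])$ with $\mu_j$ from Theorem \ref{main}.

\subsection{Additive Noise}

If $G$ is constant, the proof of Lemma \ref{lip} gives $|z[f,0]|_\infty\le C\|f\|_{L^\infty H_{-\delta}}$ path by path. The test function used for \eqref{L1} then shows that
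\begin{equation}\label{L1lip}
 \|p[\mu]-p[\mu']\|_{L^1(\Omega_T;H_\delta)}\le C\,\E|\mu-\mu'| .
\end{equation}
Thus $p[\mu]$ is defined by continuity for all integrable $\mu$, in particular for $\kappa$.

\begin{theorem}\label{additive}
In the situation of Theorem \ref{main}, let $G$ be constant, and let $U=\{w\in\U:w\in K\text{ a.e.}\}$ for a closed convex set $K\subset\K$. Then there is $p\in L^1(\Omega_T;H_\delta)$ such that
\[
 u=P_K(-F^*p)\ \text{ a.e. on }\Omega_T,\qquad \|p-p[\kappa]\|_{L^1(\Omega_T;H_\delta)}\le C\,(V'(m)-\E\kappa).
\]
In particular, $u=P_K(-F^*p[\kappa])$ if $\E\kappa=V'(m)$, and \eqref{old} holds if $V'(m)=0$.
\end{theorem}

\begin{proof}
By \eqref{L1lip}, the sequence $(p_j)$ is bounded in $L^1(\Omega_T;H_\delta)$. The biting lemma for reflexive spaces \cite{BM} gives a subsequence, a process $p\in L^1$, and increasing sets exhausting $\Omega_T$ up to a null set, on each of which $p_j\to p$ weakly in $L^1$. The estimate follows from \eqref{defect}, \eqref{L1lip} and weak lower semicontinuity.

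Put $u_j=P_K(-F^*p_j)$. Along a further subsequence, $u_j\to u$ a.e. By Egorov's theorem, we may shrink the sets so that they still exhaust $\Omega_T$, while on each of them $u$ is bounded and $u_j\to u$ uniformly. For $w\in K$, the pointwise inequality $(u_j+F^*p_j,w-u_j)_\K\ge0$ then passes to the weak limit. Letting $w$ range over a countable dense subset of $K$ gives $u=P_K(-F^*p)$.
\end{proof}

\subsection{Fully Distributed Controls}

We return to multiplicative noise. To localize the adjoint equation, we use cutoff functions which vanish before a given process has moved too far.

\begin{lemma}\label{cut}
Let $\rho$ be adapted, continuous and nondecreasing, with values in $[0,1]$ and $\rho(0)=0$. Suppose that $\E|\rho(t)-\rho(s)|^i\le C_i|t-s|^{ai}$ for some $a\in(0,1]$ and all $i\ge2$. Then there is an adapted nonincreasing process $\chi$ with Lipschitz paths in $[0,1]$ such that $\chi=1$ where $\rho=0$, $\chi=0$ where $\rho=1$, and $\E\|\chi'\|_{L^\infty(0,T)}^4\le C$. Here $C$ depends only on $a$, $T$ and the $C_i$.
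\end{lemma}

\begin{proof}
By Kolmogorov's criterion, $\rho$ has an $a/2$-H\"older constant $\Xi\ge1$ with all moments. Put $l=1+2/a$ and
\[
 \chi(t)=\Big(1-\int_0^t\big[(1-\rho)^{-l}-1\big]ds\Big)^+ .
\]
Suppose that $\chi(t)>0$ and $d=1-\rho(t)\in(0,1/4]$. Then $h=(d/\Xi)^{2/a}\le t$, and $1-\rho\le2d$ on $[t-h,t]$. Hence $1>\frac12h(2d)^{-l}$, that is, $d>2^{-l-1}\Xi^{-2/a}$. By continuity, $1-\rho$ stays above this bound as long as $\chi>0$. So $\chi$ vanishes before $\rho$ reaches one, and $|\chi'|\le C\Xi^{2l/a}$.
\end{proof}

\begin{theorem}\label{onto}
In the situation of Theorem \ref{main}, let $U=\U$ and $F(\K)=H_\beta$. Then $p_j$ converges in $L^2(\Omega_T;H_{-\beta})$ to a process $p$ with $u=-F^*p$.

Suppose in addition that $\nu=0$, that $\|\xi\|_\alpha\le r_0<m$ a.s., and that $\tau=\lim_{r\uparrow m}\tau_r$. Then there is a process $q$ such that $(p,q)$ solves \eqref{adj} on $[0,\tau_r]$ for every $r\in(r_0,m)$. Moreover, $p$ becomes normal to the sphere at the exit time: for every $N$,
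\begin{equation}\label{normal}
 \lim_{r\uparrow m}\E\min_{c\ge0}\big\|\Pi_N\big(p(\tau_r)+c\,\n(\tau_r)\big)\big\|_0=0 .
\end{equation}
\end{theorem}

For continuous paths, the condition on $\tau$ is no restriction, because $(u,\lim_r\tau_r)$ is again an optimal pair. Also, a ball about zero of radius greater than $\sqrt{2C_0}$ has the same optimal pairs as $\U$.

\begin{proof}
Since $F$ is surjective, $F^*$ is bounded below. The first claim thus follows from Theorem \ref{main}(i). We now impose the additional assumptions.

\emph{Step 1: moments.} Let $\sigma$ be a stopping time and $S\in\F_\sigma$. Switching the control off after $\sigma$ on $S$ gives, for $r<m$,
\[
 V(r)\le J_r(u)+C_0\PP(S)-\tfrac12\E\Big[\one_S\int_\sigma^T\|u\|_\K^2dt\Big].
\]
Since $J_r(u)\le V(m)$, letting $r\uparrow m$ yields $\E[\int_\sigma^T\|u\|_\K^2dt\mid\F_\sigma]\le2C_0$. Iterated conditioning gives $\E(\int_0^T\|u\|_\K^2dt)^i\le i!\,(2C_0)^i$. By Lemma \ref{lip}, $|y|_\infty$ has all moments. With $a=\min\{1-\alpha-\delta,\frac12-\alpha+\beta\}$, the bounds \eqref{conv} and the Wiener form of \eqref{max} give
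\begin{equation}\label{incr}
 \E\sup_{s\le t\le s+h}\|y(t)-e^{-(t-s)A}y(s)\|_\alpha^i\le C_ih^{ai}\qquad(i\ge2).
\end{equation}
As the semigroup is contractive, this bounds the increments of the running maximum of $\|y\|_\alpha$. It also bounds the increments of $\Pi_Ny$.

\emph{Step 2: the equation.} Apply Lemma \ref{cut} to $\rho(t)=1\wedge[(\sup_{s\le t}\|y(s)\|_\alpha-r)^+/(m-r)]$. Then $\chi=1$ on $[0,\tau_r]$, and $\chi(\tau)\mu_j=0$. Let $z=z[f,g]$ with $\|f\|_{-\delta}\le1$ and $\|g\|_{\G_2}\le1$. The product rule gives $\chi z=z[\chi f+\chi'z,\chi g]$. By \eqref{duality} and $\E|z|_\infty^4\le C$,
\[
 \E\int_0^\tau\chi\big(\la p_i-p_j,f\ra+\la q_i-q_j,g\ra\big)dt=-\E\int_0^\tau\chi'\la p_i-p_j,z\ra\,dt\le C\|p_i-p_j\|_{L^2(\Omega_T;H_{-\beta})} .
\]
Taking the supremum over $(f,g)$ shows that $\chi(p_j,q_j)$ converges in $L^1(\Omega_T;H_\delta\times\G_2^*)$. This defines $q$ on $[0,\tau_r]$, consistently in $r$. Let $h_{e,j}$ be the drift in \eqref{weak} for $(p_j,q_j)$. Then $\chi h_{e,j}$ converges in $L^1$. Integration by parts gives
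\[
 \la p_j(\tau_r),e\ra=\E\Big[\int_{\tau_r}^\tau\big(\chi h_{e,j}-\chi'\la p_j,e\ra\big)dt\ \Big|\ \F_{\tau_r}\Big],
\]
which converges in $L^1$ as well. Hence the martingales in \eqref{weak}, stopped at $\tau_r$, converge in $L^1$. Both identities in \eqref{weak} pass to the limit.

\emph{Step 3: the boundary condition.} Fix $N$ and $\varepsilon>0$, and put $\sigma=\tau_r$. Let $x$ be $\F_\sigma$-measurable with values in $\Pi_NH$, such that $\|x\|_0\le1$ and $\la\n(\sigma),x\ra\ge0$. Set
\begin{gather*}
 z=z\big[-(Ax+\widetilde B'(y)x)\one_{(\sigma,T]},\ G'(y)x\,\one_{(\sigma,T]}\big],\\
 \rho(t)=1\wedge\varepsilon^{-1}\sup_{s\le t}\big(\|z(s)\|_\alpha+\|\Pi_N(y(s)-y(s\wedge\sigma))\|_0\big).
\end{gather*}
The data of $z$ are bounded, so $z$ also satisfies \eqref{incr}. Thus Lemma \ref{cut} applies to $\rho$, uniformly in $r$ and $x$. Integrate $\chi\la p_j,x\ra$ by parts on $[\sigma,\tau]$, and insert \eqref{duality} for $\chi z$. The terms containing the data of $z$ cancel, and we find
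\[
 \E\la p_j(\sigma),x\ra=\E\int_\sigma^\tau\la\chi\ell_y-\chi'p_j,\,x+z\ra\,dt-\E\big[\mu_j\chi(\tau)\la\n(\tau),x+z(\tau)\ra\big].
\]
If $\tau<T$ and $\chi(\tau)>0$, then $\rho(\tau)<1$. Together with $\la\n(\sigma),x\ra\ge0$, this gives $\la\n(\tau),x+z(\tau)\ra\ge-C_N\varepsilon$. Letting $j\to\infty$, we obtain
\[
 \E\la p(\sigma),x\ra\le C_{N,\varepsilon}\Big(\E\int_\sigma^\tau\big(\ell+\|p\|_{-\beta}^2\big)dt\Big)^{1/2}+C_N\,\varepsilon\,V'(m).
\]
Choose $x$ as the normalized projection of $\Pi_Np(\sigma)$ onto the cone $\{x\in\Pi_NH:\la\n(\sigma),x\ra\ge0\}$, with $x=0$ if the projection vanishes. Then $\la p(\sigma),x\ra$ equals the minimum in \eqref{normal}. Let $r\uparrow m$, and then let $\varepsilon\downarrow0$.
\end{proof}

\section{Counterexamples}

Let $\mathcal D$ be the unit disk. Take $\alpha=2/5$, $\delta=3/10$, $\beta=\gamma=0$, $\K=H$, $F=I$, $\xi=0$ and $m_0>1$. These values satisfy all conditions of \cite{BT}. Let $\sqrt\lambda>1$ be the first positive zero of the Bessel function $\mathrm J_1$, and let $e$ be the multiple of $\mathrm J_1(\sqrt\lambda|x|)\,x^\perp/|x|$ with $\|e\|_0=1$. Then $Ae=\lambda e$. Since $(e\cdot\nabla)e$ is a radial gradient, $B(e,e)=0$. Take $y_d=\Gamma e'$, where $e'\perp e$ is a unit vector and $\Gamma>0$.

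In the first two examples, $U=\{ce:c\in[-1,1]\}$ consists of constant controls. The noise term is $\la y_-,e\ra e\,dZ$ for a real L\'evy martingale $Z$. Then $y^{ce}=cXe$, where
\[
 dX=(1-\lambda X)\,dt+X_-\,dZ,\qquad X(0)=0 .
\]
For $u=ce$, we have $z^u=y^u$, and therefore
\begin{equation}\label{Du}
 D(-u)=-c^2\Big(T+\E\int_0^\tau X^2dt\Big).
\end{equation}
By \eqref{grad}, only $u=0$ can satisfy \eqref{old}. On the other hand,
\[
 J_m(0)=\tfrac12\Gamma^2T,\qquad J_m(e)\le\tfrac12\Gamma^2\,\E\tau_{m_0}^e+\tfrac12T(m_0^2+1).
\]
In both examples, $X(t)>0$ for $t>0$, and $X$ exceeds any given bound before $T$ with positive probability. We can thus fix $\Gamma$ so large that $u=0$ is not optimal at any level $m<m_0$.

\begin{example}[Formula \eqref{old} fails]\label{ex1}
Let $Z$ be a Brownian motion, so that we are in the setting of \cite{BT}. The diffusion $X$ is nondegenerate on $(0,\infty)$. Its passage time is therefore a.s. continuous at each positive level. By dominated convergence, $c\mapsto J_m(ce)$ is continuous, so optimal controls exist. They are nonzero, and hence all of them violate \eqref{old}, at every level $m<m_0$.

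The optimal controls come in pairs $\pm ce$, so the uniqueness stated in \cite[Theorem 3]{BT} fails as well. On $\{\tau_m^{ce}<T\}$, every change of $|c|$ changes the exit time. This contradicts \cite[Lemmas 8 and 9]{BT}.
\end{example}

\begin{example}[The limit is needed]
Let $Z$ be a compensated compound Poisson process with rate one and standard exponential jumps, and let $1\le m<m_0$. Between jumps, $X'=1-(1+\lambda)X$. For $c\neq0$, the exit level for $X$ is $m\lambda^{-\alpha}/|c|>1/(1+\lambda)$, so it can only be reached by a jump. There are finitely many jumps, and a.s. none lands exactly on this level. Hence $c\mapsto J_m(ce)$ is again continuous, and there is an optimal control $u=ce\ne0$.

Moreover, $\PP(S_0)=0$. A single multiplier supported on the sphere therefore vanishes, and it would give the false formula \eqref{old}. If $V$ is differentiable at $m$, Lemma \ref{primal} with $v=-u$ and $a=m+h$, together with \eqref{Du}, gives $mV'(m)\ge c^2T>0$ as $h\downarrow0$. So the multipliers of Theorem \ref{main} tend to zero a.s., while their expectations tend to a positive number.
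\end{example}

\begin{example}[Exceptional levels occur]
Let $G=0$, $T=2$ and $m=1$. Put $a_0(t)=1+(t-1)^3$. Choose a nonzero $\varphi\in C_c^\infty(0,1/2)$ with $0\le\varphi\le1/10$. For $c=(c_1,c_2)$ with $c_2^2\le c_1\le1$, set
\[
 a_c=(1-c_1)a_0+c_2\varphi,\qquad u_c=\lambda^{-\alpha}(a_c'+\lambda a_c)e .
\]
These controls form a compact convex set $U$ containing zero, and $y^{u_c}=\lambda^{-\alpha}a_ce$. The exit time is $1$ for $c=0$, and at least $1+c_1^{1/3}$ in general. Thus
\[
 J_m(u_c)-J_m(u_0)\ge\tfrac12\Gamma^2c_1^{1/3}-C(c_1+|c_2|),
\]
with $C$ independent of $\Gamma$. Since $c_1+|c_2|\le2c_1^{1/3}$, the control $u_0$ is optimal for large $\Gamma$.

For $v=u_c-u_0$, we have $\zeta^v=-c_1$ and $D(v)=d_1c_1+d_2c_2$, where
\[
 d_2=\lambda^{-2\alpha}\int_0^{1/2}\big((1+\lambda^2)a_0-a_0''\big)\varphi\,dt>0 .
\]
Suppose that Theorem \ref{main}(i) held with $\E\mu_j$ bounded, and let $\bar\mu$ be a cluster point of $\E\mu_j$. Passing to the limit in the variational inequality of the projection gives $(d_1+\bar\mu)c_1+d_2c_2\ge0$ for all admissible $c$. This is false for $c=(h^2,-h)$ with small $h>0$.
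\end{example}

\section{Conclusion}

The dependence of the exit time on the control adds a normal terminal value to the adjoint equation. At almost every level, this yields a sequential maximum principle under \eqref{par} and \eqref{G}, without any assumption on how the flow meets the sphere. The examples show that the additional term, the passage to the limit and the exclusion of some levels are all necessary.

The conditions obtained here are necessary ones, and we make no claim of sufficiency. For multiplicative noise with a general control operator, we have not shown that the adjoint states converge. When the noise has jumps, we have not identified the equation satisfied by the limit in Theorem \ref{onto}. Both questions remain open.

\end{document}
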